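# ON SPARSE NEARLY OPTIMAL INTERPOLATION INCIDENCES IN THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a given set of $N$ vertices, a Delaunay triangulation minimizes the error of piecewise linear interpolation of a positive definite quadratic, but in three dimensions it can have on the order of $N^2$ tetrahedra. It is shown that nearly the same accuracy is available at nearly linear cost, provided that no four vertices are coplanar. For $0<\varepsilon\le1$ there is a triangulation of the same vertices, with $O(\varepsilon^{-1}N\log N+N\log^2N\log\log N)$ tetrahedra, whose error nowhere exceeds the Delaunay error by more than $\varepsilon$ times the optimal maximum error. For fixed $\varepsilon$ it is computable in nearly linear expected time. For this guarantee and $\varepsilon\ge1/N$, the size is best possible up to logarithmic factors. Attaining the optimal maximum error exactly can require $\Omega(N^2)$ tetrahedra. Related size bounds are proved for general convex functions.

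**Key words.** optimal mesh, triangulation incidence, weighted Delaunay triangulation, sparse tetrahedralization

**AMS subject classifications.** 65D05, 68U05, 52B55

## 1. Introduction

In this paper, we ask how many tetrahedra are needed to interpolate accurately at a given set of points in space. The vertices may not be moved, none may be added, and the whole convex hull must be covered. Only the incidences are to be chosen. The model problem is piecewise linear interpolation of a positive definite quadratic. We establish that, if no four vertices are coplanar, the optimal maximum error can be approached within any fixed factor $1+\varepsilon$ by a triangulation of nearly linear size, found in nearly linear expected time.

D'Azevedo and Simpson [8] solved the planar problem. After a linear change of variables the Delaunay triangulation is optimal, so the best incidences cost $O(N\log N)$ time. The optimality extends to other norms and to higher dimensions [5], [16], [17]; see [19] for a recent account. The cost does not extend, since a Delaunay triangulation in $\mathbb R^3$ can have $\Theta(N^2)$ tetrahedra. In dimension four and above the convex hull alone can have quadratic size. Dimension three is therefore the one in which a nearly linear solution remains possible for all vertex sets in general position.

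Each of the known ways around quadratic size gives up part of the problem. Edelsbrunner, Preparata, and West [11] construct triangulations of linear size, without control of the error. Bern, Eppstein, and Gilbert [3] obtain Delaunay triangulations of linear size by adding vertices. Erickson's bound [12] depends on the ratio of the largest to the smallest distance. Sheehy's sparse filtration [18] is a complex in one more dimension. Polytope approximation [1] does not preserve the domain. Simply thinning the vertices fails at the boundary, where no extreme point can be dropped and a very flat tetrahedron can carry a large error. We know of no earlier subquadratic bound for the problem as posed, even with a constant factor in place of $1+\varepsilon$.

In § 2, we collect expressions for the error. The main result is in § 3, where we show that small random weights on the vertices make the weighted Delaunay triangulation sparse. It rests on a geometric property of four-dimensional lower hulls: few of their edges survive a definite vertical displacement of both endpoints. In § 4, we prove the lower bounds.

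**1.1. Example.** Our error bound has an additive term. The following example shows that it cannot be replaced by a constant multiple of the Delaunay error at the same point.

Let $f(x)=|x|^2$, let $k$ be large, and put $\theta=k^{-3}$. Take
$$a_i=(i/k,\ 0,\ \theta i^2/k^2),\qquad b_j=(0,\ j/k,\ 1-\theta j^2/k^2),\qquad |i|,|j|\le k .$$
If $|i-i'|\ge2$, the midpoint of $a_ia_{i'}$ is interior to the convex hull. It lies in a triangle $a_la_{l+1}b_0$, with barycentric weight at most $\theta$ on $b_0$. By (2.2) and (2.4) below, the Delaunay error there is at most $1/(4k^2)+O(\theta)$. This remains true after a sufficiently small perturbation into general position.

A triangulation containing the edge $a_ia_{i'}$ has error about $(i-i')^2/(4k^2)$ at that midpoint. Suppose that its error is everywhere at most $C$ times the Delaunay error. Then its edges among the $a_i$, and likewise among the $b_j$, have length $O(\sqrt C/k)$. Each tetrahedron has volume $O(C/k^2)$, so there are $\Omega(N^2/C)$ of them. In particular, the Delaunay triangulation itself has quadratic size.

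## 2. Model problem error expressions

Throughout, $P\subset\mathbb R^3$ has $N\ge16$ points, **no four of them coplanar**, and $L=\ln N$. Some such assumption is needed, because points on two skew lines have only one triangulation, which can have quadratic size. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

A *triangulation of $P$* is a face-to-face subdivision of $\operatorname{conv}P$ into tetrahedra with vertex set $P$. A *partial triangulation* also covers $\operatorname{conv}P$, but may use only a subset of $P$ as vertices.

Let $f$ be convex and let $T$ be a partial triangulation. If $\lambda_p$ are the barycentric coordinates of $x$ in a tetrahedron containing it, the interpolation error and its maximum are
$$e_T(x)=\sum_p\lambda_pf(p)-f(x)\ge0,\qquad E(T)=\max_{\operatorname{conv}P}e_T. \tag{2.1}$$
Clearly $e_T\ge e^*$, where
$$e^*(x)=\min\Big\{\sum_{p\in P}\mu_pf(p)\ :\ \mu_p\ge0,\ \sum\mu_p=1,\ \sum\mu_pp=x\Big\}-f(x). \tag{2.2}$$

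A point of $P$ unused by $T$ is interior to a tetrahedron, which we may split into four at that point. By convexity, this increases the error nowhere. Hence every partial triangulation can be *completed* to a triangulation of $P$, with at most $3N$ more tetrahedra and no larger error.

The lower convex hull of the lifted points $(p,f(p))\in\mathbb R^4$ is the graph of $f+e^*$. Triangulating its facets and completing gives a triangulation with error $e^*$. Thus the optimal maximum error is $E^*=\max e^*$. For $f=|x|^2$, this is a Delaunay triangulation.

Our main result concerns functions on $\mathbb R^3$ such that, for some $\kappa\ge1$,
$$f(x)-|x|^2\quad\text{and}\quad \kappa|x|^2-f(x)\quad\text{are convex}. \tag{2.3}$$
The change of variables used in [8] brings every positive definite quadratic to this form with $\kappa=1$. It does the same, with the given $\kappa$, for every function whose Hessian lies between a fixed positive definite matrix and $\kappa$ times that matrix. Under (2.3), any convex combination $x=\sum\lambda_pp$ satisfies
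$$\sum_p\lambda_pf(p)-f(x)\ \ge\ \sum_p\lambda_p|p-x|^2=\sum_{\{p,q\}}\lambda_p\lambda_q|p-q|^2, \tag{2.4}$$
with equality when $\kappa=1$. Also, the difference between $f$ and its tangent affine function at a point $c$ lies between $0$ and $\kappa|x-c|^2$.

## 3. Weighted Delaunay triangulation

Give each $p\in P$ a weight $w_p\ge0$, and lift it to the height $H_p=f(p)+w_p$. Our weights will be independent and have densities. With probability one the lower hull is then simplicial, and it projects to a partial triangulation $T_w$.

The weights serve only to choose incidences. The interpolant still takes the values $f(p)$.

The barycentric coordinates of $x$ in $T_w$ minimize $\sum\lambda_pH_p$ over all convex combinations representing $x$. Comparing them with a minimizer $\mu$ in (2.2) gives
$$e_{T_w}(x)\le e^*(x)+\sum_p\mu_pw_p. \tag{3.1}$$

To bound the size of $T_w$, it suffices to count edges. Indeed, Euler's relation shows that a triangulated ball with $n_0$ vertices, $n_1$ edges, and $b$ boundary triangles has $n_1-n_0+1-b/2$ tetrahedra.

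**3.1. Sparse incidences of nearly optimal error.** We allow the tolerance to vary with position, as is appropriate when the vertices are graded.

**THEOREM 1.** *Let $f$ satisfy* (2.3), *and let $0<\varepsilon\le1$. Let $r$ be a positive function on $\operatorname{conv}P$ with*
$$e^*(x)\le r(x)^2,\qquad |r(x)-r(y)|\le|x-y|/10 .$$
*Then $P$ has a triangulation $T$ with*
$$O\big(\kappa\,\varepsilon^{-1}N\log N+N\log^2N\log\log N\big) \tag{3.2}$$
*tetrahedra such that $e_T\le e^*+\varepsilon r^2$ everywhere. In particular, the constant function $r=\sqrt{E^*}$ gives*
$$e_T\le e^*+\varepsilon E^*,\qquad\text{and hence}\qquad E(T)\le(1+\varepsilon)E^*. \tag{3.3}$$

The proof uses one definition. Let $S\subset P$ carry heights $H_p$, and let $t>0$. We call a pair $\{x,y\}\subset S$ *$t$-stable* if some affine function $\ell$ on $\mathbb R^3$ satisfies
$$\ell(x)=H_x+t,\qquad \ell(y)=H_y+t,\qquad \ell(p)\le H_p\quad(p\in S\setminus\{x,y\}). \tag{3.4}$$
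Thus the lifted segment $xy$ lies on the lower hull even after both ends have been raised by $t$. Stability is preserved when other points are deleted, and when an affine function is added to the heights.

**LEMMA 1.** *Let $w_p=t_p\ln U_p$, where $t_p>0$ and the $U_p$ are independent and uniform on $[1,N]$. If $0<t\le\min(t_x,t_y)$, then*
$$\Pr\big(xy\text{ is an edge of }T_w\big)\le 8\Pr\big(\{x,y\}\text{ is }t\text{-stable in }P\big)+6/N .$$

*Proof of Lemma* 1. The density of $w_p$ is proportional to $\exp(w/t_p)$ on $[0,t_pL]$. The probability that $w_x<t$ or $w_y<t$ is at most $2(\exp(1)-1)/(N-1)\le6/N$.

Consider the event that $xy$ is an edge and $w_x,w_y\ge t$. Subtracting $t$ from both weights translates this event into the event that the pair is $t$-stable. The translation divides the joint density by at most $\exp(2)<8$. ∎

It remains to count stable pairs, for arbitrary heights. We use two cases of the bounds of Clarkson and Shor [7]. For $n$ points in $\mathbb R^3$ with no four coplanar:

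(i) only $O(n)$ pairs can be strictly separated from the remaining points by a plane;

(ii) only $O(n)$ oriented planes through three of the points have exactly one point on the positive side.

From (i) we obtain the following observation.

(iii) *Suppose that $\ell_0$ is affine and that the values $H_p-\ell_0(p)$, $p\in S'$, lie in an interval of length $t/2$. Then $S'$ contains $O(|S'|)$ $t$-stable pairs.*

To see this, let the interval be $[c,c+t/2]$ and let $\ell$ satisfy (3.4). The function $\ell-\ell_0$ is at least $c+t$ at $x$ and $y$, and at most $c+t/2$ at the other points of $S'$. So the pair is separable.

**LEMMA 2.** *Let $n$ points of $P$ have heights in $[0,D]$, and let $0<t\le D$. For any $d>0$, the number of $t$-stable pairs with $d\le|x-y|\le2d$ is $O(nD/t)$.*

*Proof of Lemma* 2. For such a pair, some coordinate $k$ has $|x_k-y_k|\ge d/2$. The slope $(H_x-H_y)/(x_k-y_k)$ then has absolute value at most $2D/d$. Let $\beta$ be the multiple of $t/(4d)$ nearest to this slope. The values of $H_p-\beta p_k$ at $x$ and $y$ differ by at most $t/4$, so both lie in one of the intervals
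$$[\,jt/4,\ jt/4+t/2\,],\qquad j\in\mathbb Z .$$

For fixed $k$ and $\beta$, each point belongs to at most three of these intervals. By (iii), that choice accounts for $O(n)$ stable pairs. There are $O(D/t)$ choices of $(k,\beta)$. ∎

Lemma 2 cannot be summed over all lengths, since the number of length scales may grow linearly with $n$. The next bound makes no reference to distances.

**LEMMA 3.** *Let $n$ points of $P$ have heights in $[0,D]$, and let $K=D/t\ge2$. The number of $t$-stable pairs is $O(nK^2\log K)$.*

*Proof of Lemma* 3. Divide the points into $O(K)$ classes according to the interval $[jt/2,(j+1)t/2)$ containing the height. By (iii), there are $O(n)$ stable pairs within classes.

Fix two classes $X$ and $Y$, with $X$ the higher. We show that
$$O\big(|X|K\log K+|Y|\big) \tag{3.5}$$
stable pairs join them. Summing over pairs of classes will prove the lemma. We may assume that $|X|,|Y|\ge4$, since (3.5) is otherwise immediate.

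Put $\tau=1/(2K)$. For a stable pair $x\in X$, $y\in Y$, consider the following conditions on $(u,s)\in\mathbb R^3\times\mathbb R$:
$$\begin{aligned}
u\cdot(x-y)&=1,\\
u\cdot(x-x')&\ge s &&(x'\in X\setminus\{x\}),\\
u\cdot(y-y')&\ge\tau &&(y'\in Y\setminus\{y\}).
\end{aligned}\tag{3.6}$$
They are feasible with $s=\tau$. Indeed, (3.4) gives $\ell(x)-\ell(x')\ge t/2$ and $\ell(y)-\ell(y')\ge t/2$, while $0<\ell(x)-\ell(y)\le D$. So we can take $u=\nabla\ell/(\ell(x)-\ell(y))$.

If (3.6) has a solution with $s>1$, then $x$ and $y$ are strictly the two highest points of $X\cup Y$ in the direction $u$. By (i), there are $O(|X|+|Y|)$ such pairs.

For each remaining pair, maximize $s$ subject to (3.6). The maximum lies in $[\tau,1]$. The feasible polyhedron lies in a three-dimensional affine space, and it contains no line because $Y$ affinely spans $\mathbb R^3$. Hence the maximum is attained at a vertex, where at least three inequalities are tight. Fix such a vertex $(u,s)$. Two of its tight inequalities come from the same class.

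Call $(a;\{a',a''\})$ a *ridge* of a class $A$ if, for some vector $v$,
$$v\cdot a>v\cdot a'=v\cdot a''\ge v\cdot p\qquad(p\in A\setminus\{a\}).$$
We claim that $A$ has $O(|A|)$ ridges. Normalize by $v\cdot(a-a')=v\cdot(a-a'')=1$. This confines $v$ to a line, on which the admissible vectors form a closed interval. The interval is not the whole line, since a fourth point of $A$ is not coplanar with $a,a',a''$. At an endpoint, a third point ties with $a'$ and $a''$. The plane through these three has only $a$ on its positive side. Each such oriented plane arises from at most three ridges, so (ii) proves the claim.

*Case* 1. *The inequalities for $y',y''\in Y$ are tight.* Then $(y;\{y',y''\})$ is a ridge of $Y$. Fix this ridge. The vector $u$ lies on the line
$$u\cdot(y-y')=u\cdot(y-y'')=\tau .$$
Moreover, $\max_{p\in X}u\cdot(p-y)=1$, and this maximum is attained only at $p=x$.

Suppose that three different points $x_1,x_2,x_3$ occur. Their vectors $u_1,u_2,u_3$ are distinct, and we may suppose that $u_2$ lies between the other two. The linear function $u\cdot(x_2-y)$ is less than $1$ at $u_1$ and $u_3$, but equal to $1$ at $u_2$. This is impossible. Hence each ridge accounts for at most two pairs, and this case contributes $O(|Y|)$.

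*Case* 2. *The inequalities for $x',x''\in X$ are tight.* Then $(x;\{x',x''\})$ is a ridge of $X$. Fix this ridge. The vector $v=u/s$ lies on the line
$$v\cdot(x-x')=v\cdot(x-x'')=1 .$$
With $\gamma=1/s\in[1,2K]$, we have
$$v\cdot(x-y)=\gamma,\qquad v\cdot(x-y')\ge(1+\tau)\gamma\quad(y'\in Y\setminus\{y\}).$$

Suppose that three different points $y_1,y_2,y_3$ occur, with $v_2$ between $v_1$ and $v_3$. Then
$$\gamma_2=v_2\cdot(x-y_2)\ge\min\big(v_1\cdot(x-y_2),\ v_3\cdot(x-y_2)\big)\ge(1+\tau)\min(\gamma_1,\gamma_3).$$
So at most two of the points $y$ have $\gamma$ in any interval $[c,(1+\tau)c)$. The range $[1,2K]$ is covered by $O(K\log K)$ such intervals. This case contributes $O(|X|K\log K)$.

The two cases establish (3.5). ∎

*Proof of Theorem* 1. Take the weights of Lemma 1 with
$$t_p=\frac{\varepsilon r(p)^2}{2L},\qquad\text{so that}\qquad 0\le w_p\le\frac{\varepsilon r(p)^2}{2}.$$

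We first bound the error. A minimizer $\mu$ in (2.2) satisfies $\sum\mu_p|p-x|^2\le e^*(x)\le r(x)^2$, by (2.4). The Lipschitz condition and Minkowski's inequality give $\sum\mu_pr(p)^2\le(1.1\,r(x))^2$. By (3.1),
$$e_{T_w}\le e^*+\varepsilon r^2 \tag{3.7}$$
for every outcome of the weights.

Next we localize the edges. If $xy$ is an edge of $T_w$ with midpoint $m$, then (2.4) and (3.7) give $|x-y|^2/4\le2r(m)^2$. Since $r(m)\le r(x)+|x-y|/20$, it follows that $|x-y|\le4r(x)$.

Go through $P$ in order of decreasing $r$. Select a point as a *center* unless it is within distance $r(z)$ of an earlier center $z$. For each center put
$$S_z=\{p\in P:\ |p-z|\le5r(z)\}.$$
Every $x\in P$ is within $r(z)$ of a center $z$ with $r(x)\le r(z)$. Hence each edge of $T_w$ has both ends in some $S_z$. On $S_z$ we have $r(z)/2\le r\le3r(z)/2$.

The centers whose sets contain a given point $p$ lie within $10r(p)$ of it, and they are more than $2r(p)/3$ apart. There are therefore $O(1)$ of them, and
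$$\sum_z|S_z|=O(N). \tag{3.8}$$
These sets do not depend on the weights.

Fix $z$, and write
$$n=|S_z|,\qquad \rho=r(z),\qquad t=\frac{\varepsilon\rho^2}{8L},\qquad d_0=\rho\sqrt{\varepsilon/\kappa}.$$
On $S_z$ we have $t\le t_p$ and $w_p\le2\varepsilon\rho^2$. We now count the $t$-stable pairs in $S_z$.

For $d\ge d_0$, consider the balls of radius $3d$ centered on the lattice $d\mathbb Z^3$. They have bounded overlap, and every pair at distance at most $2d$ lies in one of them. In each ball, subtract from the heights the tangent affine function of $f$ at the center. The resulting heights lie in $[0,11\kappa d^2]$.

For $d=d_0$, the ratio of this range to $t$ is $88L$. Lemma 3, applied in each ball, bounds the stable pairs of length at most $d_0$ by $O(nL^2\log L)$.

For each $d=2^jd_0\le10\rho$ with $j\ge0$, Lemma 2 bounds the stable pairs of length between $d$ and $2d$ by $O(n\kappa d^2/t)$. These bounds form a geometric series with sum $O(n\kappa L/\varepsilon)$. No pair in $S_z$ is longer than $10\rho$.

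By Lemma 1, the expected number of edges of $T_w$ within $S_z$ is therefore
$$O\big(n\kappa L/\varepsilon+nL^2\log L+n^2/N\big).$$
Summing by (3.8), and using $n\le N$, we find that the expected size of $T_w$ is bounded by (3.2). Choose an outcome meeting this bound and complete it as in § 2. ∎

**COROLLARY.** *Let $f$ be a positive definite quadratic, let $0<\varepsilon\le1$, and put*
$$M=\varepsilon^{-1}N\log N+N\log^2N\log\log N .$$
*A triangulation of $P$ satisfying* (3.3), *of expected size $O(M)$, can be computed in expected time $O(M\log^3N)$. Here real arithmetic operations and the drawing of a weight have unit cost, and $E^*$ need not be known.*

*Proof.* Change variables so that $f=|x|^2$, up to an affine function.

A convex hull in $\mathbb R^4$ with $F$ faces can be computed in $O((N+F)\log^2N)$ time [4]. To obtain the lower hull, we adjoin a point at vertical infinity, which adds $O(N)$ faces. The maximum error on one tetrahedron is computable in constant time.

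We maintain a number $\rho$ with $\rho^2\ge E^*$, starting from the diameter of the bounding box of $P$. In each round, construct $T_w$ with $r\equiv\rho$ and tolerance $\varepsilon/4$. Its expected size is $O(M)$, and
$$e_{T_w}\le e^*+\varepsilon\rho^2/4 .$$
If $E(T_w)\ge\rho^2/2$, then $E^*\ge\rho^2/4$, so (3.3) holds and we stop. Otherwise we replace $\rho^2$ by $E(T_w)$, which is at least $E^*$, and repeat.

The edge graph of any triangulation of $P$ is connected, so it has an edge of length at least $\operatorname{diam}(P)/N$. By (2.4), $E^*\ge\operatorname{diam}(P)^2/(4N^2)$. Since each unsuccessful round halves $\rho^2$, there are $O(\log N)$ rounds.

It remains to complete the triangulation. Point location in a convex subdivision of size $F$ takes $O(\log^2F)$ time after $O(F\log^2F)$ preprocessing [15]. The $k$ unused points within one tetrahedron can then be inserted by successive splits in $O(k\log k)$ time [2]. ∎

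There is a purely geometric consequence. For $f=|x|^2$, identity (2.4) shows that a triangulation with longest edge $h$ has $h^2/4\le E(T)\le3h^2/8$. Hence, if $P$ has any triangulation with edges at most $h$, it has one with $O(M)$ tetrahedra and edges at most $h\sqrt{3(1+\varepsilon)/2}$.

**3.2. Arbitrary convex data.** Lemma 3 uses no property of the paraboloid. It therefore gives a result without curvature assumptions, in which the tolerance is measured against the range of the data.

**THEOREM 2.** *Let the points of $P$ have arbitrary heights in an interval of length $D>0$. Let $0<\varepsilon\le1$ and $\Lambda=\varepsilon^{-1}\ln N$. The heights can each be raised by at most $\varepsilon D$ so that the lower hull is simplicial with $O(N\Lambda^2\log\Lambda)$ facets.*

*If the original heights are the values of a convex function $f$, then $P$ has a triangulation $T$ of this size with $e_T\le e^*+\varepsilon D$ everywhere.*

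*Proof of Theorem* 2. Use the weights of Lemma 1 with $t_p=t=\varepsilon D/L$. The proof of that lemma does not use convexity of the heights. The new heights lie in an interval of length $2D$, so Lemma 3 applies with $K=2\Lambda$. The expected number of edges, and hence of facets, is $O(N\Lambda^2\log\Lambda)$. The second statement follows from (3.1) and completion. ∎

## 4. Lower bounds

We now show that the factor $1/\varepsilon$ in (3.2) is necessary for the first inequality of (3.3). We also show that a power of $1/\varepsilon$ is necessary even for the second. Both statements apply to all triangulations, whether or not they arise from weights.

**THEOREM 3.** *Let $f=|x|^2$, $N\ge16$, and $0\le\varepsilon\le1$.*

(a) *There is a set of $N$ points, no four coplanar, for which every triangulation with $e_T\le e^*+\varepsilon E^*$ has $\Omega(N\min(N,\varepsilon^{-1}))$ tetrahedra.*

(b) *There is a set of $N$ points, no four coplanar, for which every triangulation with $E(T)\le(1+\varepsilon)E^*$ has $\Omega(N\min(N,\varepsilon^{-1/4}))$ tetrahedra.*

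*For $\varepsilon=0$ the minima are read as $N$. Thus every triangulation of optimal maximum error may have $\Omega(N^2)$ tetrahedra.*

Every triangulation has at least $N/4$ tetrahedra. We may therefore assume that the minimum in each statement exceeds a large constant.

*Proof of Theorem* 3(a). Put $m=\lfloor\min(N/2,\,1/(300\varepsilon))\rfloor$ and $G=\lfloor N/(2m)\rfloor$. Take a horizontal convex polygon with $G+3$ corners, and write $z$ for the vertical coordinate.

At each of $G$ corners, introduce affine coordinates $(u,v)$ whose positive axes are the two adjacent sides. Choose the units so small that the triangles $u,v\ge0$, $u+v\le2m$ lie in the polygon and are pairwise disjoint. At each of these corners place the points
$$a_i=(2^{-i},\,0,\,-\alpha_i),\qquad b_j=(0,\,2^{-j},\,\alpha_j),\qquad \alpha_i=1+i/m,\qquad 1\le i,j\le m,$$
in the coordinates $(u,v,z)$. Place any remaining points over the polygon, outside the triangles, with $|z|\le2$.

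Fix a corner and indices $i,j$. Put $\sigma=\alpha_i+\alpha_j\in(2,4]$ and
$$\varphi=(z+\alpha_i)(z-\alpha_j)+\frac{3\sigma}{2m}\big(2^iu+2^jv-1\big).$$
This function differs from $z^2$ by an affine function, and it vanishes at $a_i$ and $b_j$. For an integer $q\ne0$,
$$m\,\varphi(a_{i+q})=\frac{q^2}{m}+\sigma\Big(q+\frac32\,(2^{-q}-1)\Big)\ge\frac\sigma4\ge\frac12 .$$
Here the expression in parentheses is convex in $q$, with values $1/2,\,0,\,1/4$ at $q=-1,\,0,\,1$. The same bound holds for $b_{j+q}$. All other points have $u,v\ge0$ and $u+v\ge2m$, so $\varphi\ge-4+3(4m-1)/m\ge5$ there.

Now shrink the horizontal coordinates until $|x|^2$ is as close as we wish to $z^2$ on the configuration. Then perturb slightly into general position. We obtain a set with $E^*\le\operatorname{diam}(P)^2\le17$. For each pair $a_i,b_j$ at a common corner, a small affine correction gives a function $\varphi$ with the following properties: it differs from $f$ by an affine function, it vanishes at $a_i$ and $b_j$, and it is at least $1/(3m)$ at all other points of $P$.

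Let $x$ be the midpoint of $a_ib_j$, and let $\lambda_p$ be its barycentric coordinates in $T$. Since $e^*(x)\le-\varphi(x)$,
$$\sum_p\lambda_p\varphi(p)\le e_T(x)-e^*(x)\le17\varepsilon .$$
The points other than $a_i,b_j$ therefore have total weight at most $51m\varepsilon\le0.17$. If $\lambda_{b_j}=0$, then $|x-a_i|\le0.17\sqrt{17}<1$, whereas $|x-a_i|>1$. Thus $\lambda_{b_j}>0$, and similarly $\lambda_{a_i}>0$.

Hence all $Gm^2$ pairs $a_ib_j$ are edges of $T$. There are at least $Gm^2/6=\Omega(Nm)$ tetrahedra. ∎

*Proof of Theorem* 3(b). We adapt the pair of linked arcs with which Edelsbrunner and Pach [10] produce quadratically many voids in a union of balls. Put
$$k=\lfloor\min(N/5,\ \varepsilon^{-1/4})\rfloor,\qquad \delta=k^{-2},\qquad G=\lfloor N/(5k)\rfloor,$$
so that $\varepsilon\le\delta^2$. A *cluster* is a translate of the $4k+2$ points
$$a_i=\Big(i\delta,\ 0,\ -\frac12+\frac{i^2\delta^2}2\Big),\qquad b_j=\Big(0,\ j\delta,\ \frac12-\frac{j^2\delta^2}2\Big),\qquad |i|,|j|\le k .$$
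Direct calculation gives
$$1\le|a_i-b_j|^2=1+\tfrac14(i^2+j^2)^2\delta^4\le1+\delta^2. \tag{4.1}$$
The *hole* of the cluster is the open ball of radius $1/2+1/(10k)$ about its origin. It contains the cluster.

Place $G$ clusters at distinct points of $4\mathbb Z^3$ inside a ball $B$ of volume $O(G)$, with their origins at distance at least $2$ from $\partial B$. Add $O(G)$ *filler* points in $B$ outside the holes. Choose them so that every point of $B$ outside the holes is within $1/20$ of a filler, and every point of $\partial B$ or of the boundary of a hole is within $1/20$ of a filler on that same sphere. For large $k$ this uses at most $N$ points. Add further fillers to reach $N$.

Finally, perturb into general position, keeping the points of $\partial B$ on $\partial B$ and the others inside. We show in Appendix A that, for a sufficiently small perturbation,
$$E^*\le\tfrac14+3\delta^2. \tag{4.2}$$
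A triangulation as in (b) then has $E(T)\le1/4+4\delta^2$.

Let $x$ be the midpoint of $a_ib_j$ in one cluster, with $|i|,|j|\le k/20$. It is at distance less than $1/(20k)$ from the origin of the cluster. Put $\psi(p)=|p-x|^2-1/4+\delta^2$. The parallelogram identity and (4.1) give
$$\psi(a_{i'})\ge\tfrac12(i'-i)^2\delta^2,\qquad \psi(b_{j'})\ge\tfrac12(j'-j)^2\delta^2 .$$
Every point not in this cluster was placed outside its hole, and so has $\psi(p)\ge1/(20k)$. All these inequalities hold with room to spare before the perturbation, and hence after it.

For the barycentric coordinates of $x$ in $T$, (2.4) gives
$$\sum_p\lambda_p\psi(p)\le5\delta^2. \tag{4.3}$$
The points outside the cluster thus have total weight at most $100k^{-3}$. By the Cauchy–Schwarz inequality, they contribute at most $10k^{-3/2}$ to $\sum\lambda_p|p-x|$.

The third coordinate of $\sum\lambda_p(p-x)=0$ now shows that the $a$'s and the $b$'s of the cluster each have total weight tending to $1/2$ as $k\to\infty$. In particular, both weights are at least $1/4$. By (4.3), the tetrahedron containing $x$ has vertices $a_{i'},b_{j'}$ in this cluster with $|i'-i|\le6$ and $|j'-j|\le6$.

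A tetrahedron has at most four vertex pairs of the form $a_{i'},b_{j'}$. It therefore contains at most $4\cdot13^2$ of these midpoints. There are $\Omega(Gk^2)=\Omega(Nk)$ midpoints, which proves (b). ∎

Two gaps remain. We have not shown that any logarithmic factor in (3.2) is necessary. Also, when only $E(T)\le(1+\varepsilon)E^*$ is required, our bounds place the exponent of $1/\varepsilon$ between $1/4$ and $1$ without determining it. The results concern errors in function values, and give no control of angles or of gradient errors.

Weights and random perturbations have been used in several related settings. Cheng et al. [6] use small weights to remove slivers from well-spaced meshes. Har-Peled and Raichel [13] show that random multiplicative weights give planar Voronoi diagrams of nearly linear complexity. Devillers et al. [9] bound the size of convex hulls when all coordinates are perturbed, whereas here the vertices stay fixed. Lemma 1 is an instance of the exponential shift argument familiar from graph decomposition [14]. The counting of stable pairs in Lemmas 2 and 3 is, to our knowledge, new.

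## Appendix A

**Derivation of the bound (4.2).** We first show that, before the perturbation,
$$\operatorname{dist}(x,P)^2\le\tfrac14+2\delta^2\qquad(x\in B). \tag{A1}$$
This is clear outside the holes. Within a hole, use the coordinates of its cluster, and put $\xi=|x|$ and $\rho_0=1/2+1/(10k)$.

*Case* 1. Assume $\xi\ge1/(3k)$. Some filler $p$ on the boundary of the hole is within $1/20$ of the radial projection $x'$ of $x$. Then
$$|x-p|^2=(\rho_0-\xi)^2+\frac{\xi}{\rho_0}\,|x'-p|^2\le(\rho_0-\xi)^2+\frac{\xi}{200}.$$
The right side is convex in $\xi$. It is less than $1/4$ at both $\xi=1/(3k)$ and $\xi=\rho_0$, and hence in between.

*Case* 2. Assume $\xi<1/(3k)$. Let $i$ and $j$ be the integers nearest to $2x_1/\delta$ and $2x_2/\delta$. Then $|i|,|j|\le k$. Put $v=b_j-a_i$ and $d=x-(a_i+b_j)/2$. We have
$$|d_1|,|d_2|\le\delta/4,\qquad |d_3|\le1/4,\qquad |v_1|,|v_2|\le1/k,\qquad v_3\ge1/2 .$$
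By (4.1),
$$\min\big(|x-a_i|^2,|x-b_j|^2\big)=\tfrac14|v|^2+|d|^2-|d\cdot v|\le\tfrac14+\tfrac38\delta^2+d_3^2-|d\cdot v| .$$
If $|d_3|\le\delta$, this gives (A1). Otherwise $|d\cdot v|\ge|d_3|/2-\delta/(2k)\ge|d_3|/4\ge d_3^2$, which again gives (A1).

After a sufficiently small perturbation, (A1) holds with $3\delta^2$ in place of $2\delta^2$. Let $x$ now maximize $e^*$ for the perturbed set.

Suppose that $x$ is interior to $\operatorname{conv}P$. The function $e^*(y)+|y|^2$ is convex. Since $e^*$ has a maximum at $x$, any subgradient of this convex function at $x$ must equal $2x$. Hence
$$e^*(y)\ge e^*(x)-|y-x|^2\qquad(y\in\operatorname{conv}P).$$
Taking $y\in P$, where $e^*=0$, gives $E^*\le\operatorname{dist}(x,P)^2\le1/4+3\delta^2$.

Suppose instead that $x$ lies in a facet of $\operatorname{conv}P$. The plane of the facet cuts off an open cap of $\partial B$ containing no point of $P$. The pole of this cap is within $1/10$ of a filler on $\partial B$. So the base of the cap, which contains the facet, has diameter at most $1/5$. By (2.2) and (2.4), $E^*\le1/25$. This proves (4.2).
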